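# The Sharp Precision Cost of Removing Tunability in Quantum Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data re-uploading circuit with tunable frequencies can be simulated by one whose uploads all have the same frequency. Known simulations treat each tunable gate separately, so their dependence on the error $\varepsilon$ is multiplied by the number of layers. We remove this factor for one input variable and determine the optimal constant. Every one-variable tunable circuit has a single qubit fixed upload approximation of depth $(\kappa+o(1))\log(1/\varepsilon)$, where $\kappa\approx1.888$ is given by an explicit integral. A single tunable gate of non-lattice frequency already requires this depth. With $m$ variables and $L$ layers we obtain the coefficient $\kappa(L(m-1)+1)$, which is optimal in the worst case when $m=1$ or $L=1$. We also show that every one-variable tunable circuit is either exactly realizable or has coefficient at least $\kappa_0\approx1.347$.

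## I. Introduction

Data re-uploading circuits alternate trainable rotations with gates that encode a classical input [1]. Pérez-Salinas et al. [2] showed that these circuits stay universal when the encoding frequency is frozen. This leads to a compilation problem: how many fixed uploads are needed to reproduce a given tunable circuit to error $\varepsilon$?

Liu and Pira [3] studied this problem for $L$ layers and $m$ variables. Their main theorem gives, for every $\sigma>1$, depth
$$O_\sigma\big(Lm\log^\sigma(Lm/\varepsilon)\big)$$
plus a constant depending on the target. They also proved an $\Omega(\log(1/\varepsilon))$ lower bound under a periodic mismatch condition. The report [4, Sec. 10.30.4] later removed the exponent $\sigma$. It gives depth $\Theta(\log(1/\varepsilon))$ for one gate and carries this gate count over to circuits. In the related fractional query model, which allows ancillas, the order of the cost is known from [5, 6]. Unitary polynomial approximation of periodic targets of finite smoothness was studied in [7].

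Gate by gate replacement pays for precision $Lm$ times. To our knowledge, it was not known whether this repetition is necessary, and the leading constant was not known even for one gate. We settle both questions for one variable. The answer involves
$$\kappa=\sqrt3\left(\int_0^\infty\frac{\cosh(v/3)}{\cosh v\,\sqrt{\cosh 2v}}\,dv\right)^{-1}\approx1.888. \tag{1}$$

First, we prove that a whole one-variable circuit can be compiled at depth
$$D\le(\kappa+o(1))\log(1/\varepsilon),$$
regardless of its number of layers. In several variables this gives the coefficient $\kappa(L(m-1)+1)$.

Second, we prove the matching lower bound for each gate $e^{iwx\sigma_z}$ with $w\notin\frac\pi2\mathbb Z$. At high precision, therefore, no one-variable circuit is harder to leading order than one such gate. We also replace the mismatch hypothesis of [3] by a necessary and sufficient condition.

Section II introduces the model and the tools. Section III states the results, Section IV explains the ideas and their origins, and Section V lists what remains open. Appendix A constructs the potential behind (1). Appendices B and C prove the upper and lower bounds.

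## II. Preliminaries and Methods

### Notation

Logarithms are natural and $\|\cdot\|$ is the operator norm. For complex $\theta$ we write
$$y=\operatorname{Im}\theta,\qquad f^*(\theta)=\overline{f(\bar\theta)},\qquad f^-(\theta)=f(\theta-\pi).$$
A holomorphic function is *real* if $f=f^*$. *Periodic* means $\pi$-periodic unless another period is given. A matrix function is *quaternionic* if it has the form
$$\begin{pmatrix}p&q\\-q^*&p^*\end{pmatrix}.$$
If its determinant is one, it takes values in $SU(2)$ on $\mathbb R$.

Many functions below depend on a large parameter $n$, which we usually suppress. Let $K$ be compact and $\phi$ continuous near $K$. We write $f\preceq\phi$ on $K$ if, for every $\eta>0$, there is a neighborhood of $K$ on which $f$ is holomorphic and $|f|\le e^{n(\phi+\eta)}$ for all large $n$. Cauchy's estimate then gives $f'\preceq\phi$.

### A. Circuit models

A *tunable upload circuit* with $L$ layers is
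$$F(x)=C_0\prod_{j=1}^L e^{i(w_j\cdot x)\sigma_z}C_j,\qquad C_j\in SU(2),\quad w_j\in\mathbb R^m .$$
A *fixed upload circuit* of depth $D$ is
$$U(x)=C_0\prod_{j=1}^D e^{i\frac\pi2x_{l_j}\sigma_z}C_j,$$
with arbitrary coordinates $l_j$. We denote by $\mathsf D(F,\varepsilon)$ the least depth for which $\sup_{[0,1]^m}\|U-F\|\le\varepsilon$ can be achieved.

For one variable put $\theta=\frac\pi2(x-\frac12)$. The domain becomes $[-a,a]$ with $a=\pi/4$. Up to constant factors, the fixed gate is $e^{i\theta\sigma_z}$ and the tunable gate is $e^{i\omega\theta\sigma_z}$, where $\omega=2w/\pi$.

### B. Generalized QSP theorem

A one-variable circuit of depth $D$ is an $SU(2)$-valued trigonometric polynomial in $\theta$, of degree at most $D$, with $U(\theta+\pi)=(-1)^DU(\theta)$. Conversely, every such polynomial is a circuit of depth at most $D$ [8, 9].

### C. Approximation tools

**(T1) Compactness and Hartogs' lemma** [10, Thm. 4.1.9]. Let $u_n$ be subharmonic and locally uniformly bounded above on a domain. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup_n\sup_K(u_n-\phi)\le\sup_K(u-\phi)$ for compact $K$ and continuous $\phi$.

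**(T2) Hörmander's estimate** [11, Thm. 4.4.2]. For subharmonic $\phi$ on a bounded plane domain, $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\phi}\le C\int|f|^2e^{-\phi}$. The constant depends only on the domain.

**(T3) Two-constants estimate.** Suppose $f$ is holomorphic and $e^{O(n)}$ on a fixed neighborhood of a nondegenerate compact real interval $J$. If $|f|\le e^{n(t+o(1))}$ on $J$, then $f\preceq t$ on $J$.

**(T4) Bernstein–Walsh and Mergelyan theorems** [12]. Consider a finite union of disjoint closed rectangles and a function holomorphic near it. This function has degree $j$ polynomial approximants with error $O(e^{-cj})$ for some $c>0$, and these are $e^{O(j)}$ on every compact set. On a compact set with empty interior and finitely many complementary components, rational functions with one prescribed pole in each component are dense in the continuous functions.

**(T5) Spectral factorization** [13]. Let $\|\cdot\|_W$ be the sum of the norms of the Fourier coefficients. A periodic Hermitian matrix function $P$ with $\|P-1\|_W$ small factors as $P=C^\dagger C$. Here $C^{\pm1}$ are periodic, bounded and holomorphic in the upper half-plane, and $\|C-1\|_W=O(\|P-1\|_W)$.

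## III. Main Results

Asymptotic statements refer to a fixed target and $\varepsilon\to0$.

### A. Upper bounds from unitary extensions

**Theorem 1 (One-variable circuit upper bound).** Let $F$ be an entire matrix function with $F(\mathbb R)\subset SU(2)$, such as a one-variable tunable circuit with any number of layers. For every $\delta>0$ there is a constant $C_{F,\delta}$ such that
$$\mathsf D(F,\varepsilon)\le C_{F,\delta}+(\kappa+\delta)\log(1/\varepsilon)\qquad(0<\varepsilon<1).$$

**Corollary 2 (Multivariate upper bound).** An $m$-variable tunable circuit with $L$ layers satisfies
$$\mathsf D(F,\varepsilon)\le\big(\kappa\,(L(m-1)+1)+o(1)\big)\log(1/\varepsilon).$$

Both results are proved in Appendix B. The circuits use no ancillas.

### B. Lower bounds from mismatch

**Theorem 3 (Exact cost of one layer).** If $w\notin\frac\pi2\mathbb Z$, then
$$\mathsf D(e^{iwx\sigma_z},\varepsilon)=(\kappa+o(1))\log(1/\varepsilon).$$
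More generally, if exactly $r$ coordinates of $w\in\mathbb R^m$ lie outside $\frac\pi2\mathbb Z$, then $\mathsf D(e^{i(w\cdot x)\sigma_z},\varepsilon)=(r\kappa+o(1))\log(1/\varepsilon)$.

**Theorem 4 (Dichotomy).** Let $F$ be a one-variable tunable circuit. If $F(x+2)\equiv F(x)$ or $F(x+2)\equiv-F(x)$, then $F$ is exactly a fixed upload circuit. Otherwise
$$\mathsf D(F,\varepsilon)\ge(\kappa_0-o(1))\log(1/\varepsilon),\qquad \kappa_0=\frac4\pi\left(\int_{1/2}^1\sqrt{\frac{1-t^2}{t^2-1/4}}\,dt\right)^{-1}\approx1.347 .$$

The proofs are in Appendix C. Together with Theorem 1, the dichotomy determines the leading term for every one-variable tunable circuit to within a factor of about $1.4$.

## IV. Fixed Upload Approximation Mechanisms

This section is informal and is not used in the proofs.

### A. The origin of the constant

The starting points are the auxiliary extension and the mismatch obstruction of [3]. An approximant has to follow $F$ on the data interval and then bend away in order to close up periodically. Without unitarity this is Fourier extension, whose classical rate [14] corresponds to the coefficient $1/\log(1+\sqrt2)\approx1.135$. Theorem 4 shows that unitarity costs strictly more.

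On the sphere $SU(2)$, the error $h$ tangent to the sphere at $F$ and the error $g$ along $F$ obey $h^2\le2g$. For a single gate, translation by $\pi$ rotates the tangent error into the direction of $F$. On the exponential scale this leads to a logarithmic potential satisfying $\psi(-t)=\psi(t)/2$. Its derivative satisfies the homogeneous saddle point equation of an $O(n)$ matrix model. We solve it with the hyperbolic parametrization known for that model [15].

### B. Paying for precision once

The mismatch of a whole circuit is carried by one matrix function, $M=F^{-1}F^-$. It only has to be treated near the line $\operatorname{Re}\theta=\pi/2$, where it can be diagonalized. We solve the diagonal problem by a Cauchy integral of Hermite type and complete the solution to a unitary. We then remove the remaining defects by iteration.

The completion is a Fejér–Riesz factorization, as in [8, 9]. We distribute its zeros evenly between the two half-planes. This controls the factor away from the real axis and makes the iteration stable.

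Several other devices are borrowed. We diagonalize by Kato's parallel transport and solve a Bézout equation by Hörmander's method [16]. The final conversion to a circuit uses a Kac–Rice estimate and the loop group Iwasawa factorization [17]. It also adds a small term of top degree, which resembles the "capitalization" of [18].

## V. Conclusion and Outlook

For one input variable, the worst-case price of freezing the frequency is $\kappa$ uploads per unit of $\log(1/\varepsilon)$, however many layers the target has. Three questions remain:

- Our proof does not estimate the overhead $C_{F,\delta}$.
- We do not know whether some noncommuting circuits have a positive coefficient smaller than $\kappa$.
- For $m,L\ge2$, we do not know whether the dependence on $L$ in Corollary 2 is necessary.

# Appendices

## Appendix A: The extremal potential

Fix $0<a<\pi/2$. Put $b=\cos a$, $S=[-1,0]\cup[b,1]$ and
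$$\gamma(a)=\frac b{\sqrt3}\int_0^\infty\frac{\cosh(v/3)\,dv}{\cosh v\sqrt{\cosh^2v-b^2}},$$
so that $\kappa=1/\gamma(\pi/4)$. Let $T_r(z)=\cos(r\arccos z)$, continued holomorphically to $\mathbb C\setminus(-\infty,-1]$. For $\nu\ge0$ define
$$W_\nu(\zeta)=\frac{\frac2{\sqrt3}\,\zeta\,T_{1/3}(b/\zeta)+\nu\,T_{2/3}(b/\zeta)}{\sqrt{(\zeta^2-1)(\zeta^2-b^2)}},\qquad \psi_\nu(\zeta)=\operatorname{Re}\int_0^\zeta W_\nu .$$
The root is cut along $\pm[b,1]$ and is asymptotic to $\zeta^2$. We integrate in the upper half-plane and set $\psi_\nu(\bar\zeta)=\psi_\nu(\zeta)$. Write $\mathcal E(z)=(1-z)e^z$.

**Lemma 5.**

(a) $\psi_\nu$ is continuous, harmonic off $S$, and equal to $\log|\zeta|+\text{const}+o(1)$ at infinity.

(b) It decreases strictly from $0$ on $[0,b]$ and is constant on $[b,1]$, with value $-2\gamma(a)-O(\nu)$. Moreover, $\psi_\nu(-t)=\psi_\nu(t)/2$ for $0\le t\le1$.

(c) $\psi_\nu(\zeta)<\psi_\nu(-\zeta)$ when $\operatorname{Re}\zeta>0$.

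(d) If $\nu>0$, then $\psi_\nu<0$ in a punctured neighborhood of $0$.

(e) $\psi_0(\zeta)=\int\log|\mathcal E(\zeta/t)|\,d\mu(t)$ for a probability measure $\mu$ with support $S$. Its density is $O(|t|^{2/3})$ at $0$ and has at most inverse square root singularities elsewhere.

*Proof.* The function $W_\nu$ is holomorphic off $S$, real on $\mathbb R\setminus S$, and has integrable singularities. It equals $1/\zeta+O(\zeta^{-2})$ at infinity. This gives (a).

The root is negative on $(-b,b)$ and imaginary on $\pm(b,1)$, where the numerator is real. For $t=b/\cosh v$ we have
$$T_r(b/t)=\cosh rv,\qquad T_r\big(b/(-t+i0)\big)=\cosh r(v-i\pi).$$
Hence on $(0,b)$ we have $W_\nu(t)<0$ and $\operatorname{Re}W_\nu(-t+i0)=-W_\nu(t)/2$. Integrating with this substitution proves (b).

The function $\psi_\nu(\zeta)-\psi_\nu(-\zeta)$ is negative on $(0,1]$ and harmonic in the rest of the right half-plane. It vanishes on the imaginary axis and at infinity, so the maximum principle gives (c).

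Near $0$ we have $\psi_\nu=-C\nu\operatorname{Re}\zeta^{1/3}+o(|\zeta|^{1/3})$ with $C>0$. This gives (d).

The same boundary values show that $\operatorname{Im}W_0(t+i0)<0$ almost everywhere on $S$. By Cauchy's formula, $W_0=\int(\zeta-t)^{-1}d\mu(t)$ with $\mu$ as stated. Since $W_0(0)=0$, we have $\int t^{-1}d\mu=0$, and (e) follows. ∎

The upper bound needs strict inequalities. Let $\mu_\tau$ be $\mu$ with its mass on $(-\tau,0]$ deleted, and put
$$\psi^\tau(\zeta)=\int\log|\mathcal E(\zeta/t)|\,d\mu_\tau(t).$$
This function is continuous and subharmonic. It tends to $\psi_0$ locally uniformly as $\tau\to0$.

**Lemma 6.** For small $\tau>0$ and all $0<x\le1$, we have $2\psi^\tau(-x)<\psi^\tau(x)<0$.

*Proof.* For real $z<1$ with $z\ne0$ we have $0<\mathcal E(z)<1$. This gives the second inequality on $(0,b)$, and uniform convergence gives it on $[b,1]$.

For the first inequality, write
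$$2\psi^\tau(-x)-\psi^\tau(x)=\int K(-x/t)\,d\mu_\tau(t),\qquad K(z)=2\log|1-z|-\log|1+z|+3z .$$
Since $K'(z)=z(1+3z)/(z^2-1)$, there is $z_0>1$ such that $K<0$ on $[-\frac13,z_0)\setminus\{0\}$ and $K>0$ on $(z_0,\infty)$. Take $z_0\tau\le b/3$.

If $x<z_0\tau$, the integrand is negative. If $x\ge z_0\tau$, it is positive on the deleted interval, while its integral against all of $\mu$ is zero by Lemma 5(b). ∎

## Appendix B: Proofs for upper bounds

Let $R_Y=\{|\operatorname{Re}\theta|\le\pi/2,\ |y|\le Y\}$, and let $\ell_Y$ be its right edge. We regard periodic functions on a horizontal strip as functions of $e^{2i\theta}$ on an annulus.

### 1. Four auxiliary lemmas

**Lemma 7 (Prescribed jumps).** Let $\phi$ be continuous, subharmonic, $P$-periodic and invariant under conjugation. Let $K$ be a rectangle of width $P$, symmetric about $\mathbb R$, and let $d\preceq\phi$ on its right edge. For either sign and every $\eta>0$, there is $f\preceq\phi+\eta$ on $K$ with
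$$f(\theta)\pm f(\theta-P)=d(\theta)$$
near that edge. If $d$ is real, or independent of $n$, then $f$ can be chosen likewise.

*Proof.* Multiplication by $e^{i\pi\theta/P}$ reduces the problem to the minus sign. Choose a thin neighborhood of the edge on which $|d|\le e^{n(\phi+\eta/3)}$. Let $\chi(\operatorname{Re}\theta)$ be a smooth cutoff that rises from $0$ to $1$ inside this neighborhood, to the left of the edge.

Apply (T2) with weight $2n\phi$ on a strip slightly taller than $K$. This gives a $P$-periodic $v$ whose $\bar\partial$-derivative is the periodization of $d\,\bar\partial\chi$. Then $f=\chi d-v$ is holomorphic near $K$ and has the required jump.

On a small fixed disc, the value of $|v|$ at the center is at most $C(\|v\|_{L^2}+\sup|\bar\partial v|)$. Together with the continuity of $\phi$, this gives the bound on $f$. For real $d$, replace $f$ by $(f+f^*)/2$. For fixed $d$, use the weight zero. ∎

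**Lemma 8 (Balanced factorization).** Let $r_n$ be periodic and holomorphic on $|y|<Y+1$, and positive on $\mathbb R$. Suppose that $n^{-1}\log|r_n|$ is locally uniformly bounded above and converges in $L^1_{\rm loc}$ to a subharmonic $\varrho$. Then on $|y|<Y+\frac12$ we can write $r_n=QQ^*$, with $Q$ periodic and holomorphic, so that
$$n^{-1}\log|Q|\to\varrho/2\quad\text{in }L^1_{\rm loc}.$$
If $\varrho$ is continuous and the assumed convergence is uniform on $\mathbb R$, we can also arrange that
$$|Q|+|Q^*|=e^{n(\varrho/2+o(1))}\quad\text{uniformly on }|y|\le Y+\tfrac14. \tag{2}$$

*Proof.* Modulo $\pi$, there are $O(n)$ zeros with $0<y<Y+\frac12$. Partition them in any way into groups of maximal size $o(n)$. For each group, toss a fair coin to decide whether to keep it or to conjugate it. Call the resulting points $\zeta_j$, and set
$$\nu_n=n^{-1}\sum_j(\delta_{\zeta_j}-\delta_{\bar\zeta_j}).$$
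The integral of any continuous function against $\nu_n$ has mean zero and variance $o(1)$. A diagonal choice of outcomes therefore gives $\nu_n\to0$ weakly.

Let $\Pi=\prod_j\sin(\theta-\zeta_j)$, multiplied by $e^{i\theta}$ if this is needed for periodicity. Put $Q=\Pi\sqrt{r_n/(\Pi\Pi^*)}$, with the root positive on $\mathbb R$. The potential of $\nu_n$ tends to zero in $L^1_{\rm loc}$, and so does $n^{-1}\log|\Pi/\Pi^*|$. This proves the first claim.

For (2), we first show that $n^{-1}\log|r_n|\ge\varrho-o(1)$ on $|y|\le Y+\frac12$, outside discs of total radius $o(1)$ per period. In the local Riesz representation of $n^{-1}\log|r_n|$, replace $\log|\cdot|$ by $\log\max(|\cdot|,t_0)$. The resulting functions converge uniformly to a limit that is at least $\varrho$.

The replacement changes the value at $\theta$ by at most $\sqrt{t_0}$, unless some disc about $\theta$ of radius $t<t_0$ contains more than $nt/\sqrt{t_0}$ zeros. By Vitali's covering lemma, such points are covered by discs of total radius $O(\sqrt{t_0})$. Now let $t_0\to0$ slowly.

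Consequently, for suitable $\eta_n\to0$, the components of $\{n^{-1}\log|r_n|<\varrho-\eta_n\}$ have diameter $o(1)$ and avoid $\mathbb R$. Each contains $o(n)$ zeros, because the Riesz measure of a continuous subharmonic function has no atoms. Use these components as the groups.

By (T1), $|Q|$ and $|Q^*|$ are at most $e^{n(\varrho/2+o(1))}$. Outside the components, $QQ^*=r_n$ gives the matching lower bound for both. Inside a component, one of $Q,Q^*$ has no zeros, and the minimum principle gives the lower bound for that one. ∎

**Lemma 9 (Periodic frames).** Let $\Xi_0$ be holomorphic near $\ell_Y$, quaternionic and of determinant one. There are $\eta>0$ and periodic quaternionic functions $\Xi$ of determinant one such that
$$\Xi\preceq1\ \text{ on }R_Y,\qquad \Xi-\Xi_0\preceq-\eta\ \text{ on }\ell_Y.$$

*Proof.* Subdivide the homotopy $\Xi_0(\frac\pi2+t(\theta-\frac\pi2))$, $0\le t\le1$. This writes $\Xi_0$ as a constant times finitely many factors close to the identity. Each factor has the form $e^{if_1\sigma_x}e^{if_2\sigma_y}e^{if_3\sigma_z}$ with real $f_1,f_2,f_3$. It therefore suffices to treat $\Xi_0=e^{if\sigma_z}$.

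By (T4) in the variable $e^{2i\theta}$, there are trigonometric polynomials $P_j$ within $e^{-j}$ of $e^{if}$ on a thin rectangle $\mathcal N$ around $\ell_Y$. (The theorem applies equally to the annular sector corresponding to $\mathcal N$.) They are $e^{O(j)}$ on compact sets.

Next apply Mergelyan's theorem to the union of the unit circle and a radial segment, and symmetrize. This gives a fixed real periodic trigonometric polynomial $\chi$ such that:

- $0\le\chi\le1$ on $\mathbb R$;
- $|1-\chi|<\frac1{10}$ near $\ell_Y$;
- $\chi<\frac1{10}$ on $\mathbb R\setminus(\mathcal N+\pi\mathbb Z)$.

The majority polynomial
$$B_l(t)=\sum_{i>l}\binom{2l+1}{i}t^i(1-t)^{2l+1-i}$$
maps $[0,1]$ into itself. For complex $|t|\le\frac1{10}$ it satisfies $|B_l(t)|=|1-B_l(1-t)|\le2^{-l}$.

Put $P=(1-2e^{-j})P_jB_{Cj}(\chi)$, where $C$ is a large integer. Then $r=1-PP^*$ is at least $e^{-j}$ on $\mathbb R$, is $O(e^{-j})$ near $\ell_Y$, and is $e^{O(j)}$ on compact sets.

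Apply (T1) and Lemma 8 along arbitrary subsequences. It follows that, for all large $j$, we can write $r=QQ^*$ with $|Q|\le e^{-j/3}$ near $\ell_Y$ and $|Q|\le e^{O(j)}$ near $R_Y$. Take the quaternionic matrix with first row $(P,Q)$, and let $j$ be the integer part of a small multiple of $n$. ∎

**Lemma 10 (Conversion to a circuit).** Fix $H\ge1$ and $0<\delta<1$, and let $N$ be large and even. Let $A$ be a periodic quaternionic trigonometric polynomial of degree at most $N$, with $|\det A-1|\le e^{-8HN}$ on $\mathbb R$. Then some circuit of depth at most $(1+\delta)N$ is within $e^{-\delta HN/2}$ of $A$ on $\mathbb R$.

*Proof.* We work in $y\ge0$. There $\|A\|\le2e^{Ny}$, and $|\det A-1|\le\frac12$ when $y\le3H$. Set
$$B=e^{-3HN-iN\theta},\qquad \Delta=\det(A+BT),\qquad \Gamma=|B|(|B|+\|A\|),$$
where the constant matrix $T$ has independent entries, uniform in the unit disc. Since $|\Delta-\det A|\le C\Gamma$, the function $\Delta$ has no zeros with $y\le H$.

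Fix $\theta$. Condition on the column $v$ of $A+BT$ that corresponds to the larger column of $A$. The conditional probability that $|\Delta|<t$ is at most $Ct^2|B|^{-2}|v|^{-2}$. Also $\mathbb E|v|^{-2}\le C(|B|+\|A\|)^{-2}$, because $|v|^{-2}$ is locally integrable on $\mathbb C^2$. Hence
$$\Pr(|\Delta(\theta)|<t)\le Ct^2\Gamma^{-2}.$$
For $y\le3H$ and $t<\frac14$, this event is impossible unless $\Gamma\ge1/(4C)$. Its probability is therefore $O(t^2\min(1,|B|^{-4}))$ throughout $y\ge0$.

Integrate over one period of the half-plane, divide by $t^2$, and let $t\to0$. Fatou's lemma gives
$$\mathbb E\sum_j|\Delta'(\zeta_j)|^{-2}=O(H),$$
where $\zeta_j$ runs over the at most $2N$ zeros in that region. Fix $T$ so that this sum is $O(H)$ and the coefficient of $e^{-2iN\theta}$ in $\Delta$ is nonzero. In particular, the zeros $\zeta_j$ are simple.

A union bound over Haar measure gives $O\in SU(2)$ such that the columns $a_1,a_2$ of $(A+BT)O$ satisfy $a_2(\zeta_j)=\lambda_ja_1(\zeta_j)$ with $|\lambda_j|\le2\sqrt N$ for all $j$. Define
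$$f(\theta)=\sum_j\frac{\lambda_j}{\Delta'(\zeta_j)}\,\frac{2i}{e^{2i(\theta-\zeta_j)}-1}.$$
On $\mathbb R$ we have $f=\sum_{l\ge1}f_le^{-2il\theta}$ with $|f_l|\le CN\sqrt H e^{-2Hl}$. Let $\tilde f$ be the part of this series with $2l\le\delta N$, and put
$$Z=\big(a_1,\ a_2/\Delta-(f-\tilde f)a_1\big)\,O^{-1}.$$
The poles cancel, so $Z$ is holomorphic for $y\ge0$. Its determinant is one, and it is $O(e^{(1+\delta)Ny})$ as $y\to\infty$. Moreover, $\|Z-A\|_W\le N^{O(1)}e^{-\delta HN}$.

Since $A^\dagger A=(\det A)1$ on $\mathbb R$, (T5) gives $Z^\dagger Z=C^\dagger C$ with $\|C-1\|_W\le N^{O(1)}e^{-\delta HN}$. The function $\det C$ has modulus one on $\mathbb R$, and both it and its inverse are bounded in the half-plane. It is therefore constant, and we normalize it to one.

Now $U=ZC^{-1}$ is $SU(2)$-valued on $\mathbb R$. Schwarz reflection and the growth bound show that it is a periodic trigonometric polynomial of degree at most $(1+\delta)N$. By Section II B it is a circuit. ∎

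### 2. Proof of Theorem 1

Fix $0<\gamma'<\gamma(a)$ and $0<\delta<\frac12$. For all large $n$ we construct a circuit of depth at most $(1+\delta)^2n+O(1)$ whose error on $[-a,a]$ is at most $e^{-\gamma'n+o(n)}$. This implies the theorem.

Choose $H\ge1$ with $\delta H>2\gamma'$. The height $Y$ is a large constant, specified in Step 5 in terms of $a,\delta,H$ only.

**Step 1: Diagonalizing the mismatch.** Put $M=F^{-1}F^-$ and $c=\frac12\operatorname{tr}M$. If $c^2\equiv1$, then $M\equiv\pm1$. After factoring out at most one fixed gate, $F$ is then periodic, and Step 5 applies directly with $A_1=F$.

Otherwise the zeros of $1-c^2$ are discrete. Translate $\theta$ and enlarge $a$ slightly, keeping $\gamma'<\gamma(a)$, so that no zero has real part $\pi/2$. Near a thin closed rectangle $\mathcal N$ around $\ell_{Y+2}$, define $s=\sqrt{1-c^2}$, positive at real points. Then $M=c+sJ$ with $J^2=-1$.

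Choose $\Xi_0(\pi/2)\in SU(2)$ conjugating $i\sigma_z$ to $J(\pi/2)$, and solve $\Xi_0'=\frac12JJ'\Xi_0$. The solution is quaternionic with determinant one. Since $[\frac12JJ',J]=J'$, it satisfies
$$\Xi_0^{-1}M\Xi_0=\Lambda:=\operatorname{diag}(c+is,\,c-is).$$
Take $\Xi$ from Lemma 9 and put $\tilde M=\Xi^{-1}M\Xi$. Then $\tilde M-\Lambda$ is exponentially small near $\ell_Y$.

We look for an approximant of the form $F\Xi E\Xi^{-1}$. It is periodic precisely when
$$\mathcal J(E):=E-\tilde ME^-$$
vanishes near $\ell_Y$.

We first describe the model equation $E=\Lambda E^-$. Let the first row of $E$ be $(1-g+ih,\ q)$, with $g,h$ real. On $\mathcal N\cup(\mathcal N-\pi)$ define $\beta_0$ by $\beta_0=c/s$ and $\beta_0^-=-c/s$ on $\mathcal N$. With $h=u+\beta_0g$, the model equation reads
$$g-su^-=1-c,\qquad g^-+su=1-c,\qquad q=(c+is)q^-.$$

Applied to logarithms, Lemma 7 gives fixed real functions $G,\varphi$ near $R_{Y+2}$ with
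$$GG^-=s,\qquad e^{i(\varphi-\varphi^-)}=c+is .$$
Here $G$ has no zeros and is positive at real points. In the variables $X_1=g/G$, $X_2=Gu$ and $Q=e^{-i\varphi}q$, the equations become
$$X_1-X_2^-=\frac{1-c}{G},\qquad X_1^-+X_2=\frac{1-c}{G^-},\qquad Q-Q^-=0. \tag{3}$$

Join $X_1(\theta)$ on the rectangle and $X_2(\theta-\pi)$ on its right translate into one piecewise holomorphic function $X$, with $X(\theta+2\pi)=-X(\theta)$. The first two equations of (3) then prescribe the jumps of $X$, inside minus outside, across the vertical edges of the rectangle.

**Step 2: Weights and an explicit solution.** Put $\Psi(\theta)=\psi^\tau(\cos\theta)$. For $|\operatorname{Re}\theta|\le\pi/2$ define
$$k=\Psi(\theta),\qquad\alpha=\Psi(\theta+\pi),\qquad\varrho=\max(k,\ 2k,\ 2\alpha,\ -2\gamma').$$
Let $R^\circ$ be the closure of $R_{Y+1}\setminus(\mathcal N\cup(\mathcal N-\pi))$. By Lemmas 5 and 6, we can fix $\tau$ so small that $\mu_\tau$ has mass greater than $\frac12$ and:

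- $2\alpha<k<0$ on $(-\pi/2,\pi/2)$;
- $k<-2\gamma'$ on $[-a,a]$, so that $\varrho=-2\gamma'$ there;
- $k<\alpha$ on $R^\circ$;
- $\varrho/2\le Y+C_0$ on $R_Y$, where $C_0\ge0$ depends only on $a$.

On the vertical edges $k=\alpha\ge0$, with strict positivity when $y\ne0$. Near edge points with $y\ne0$, the periodic extension of $\varrho$ equals $2\max(\Psi(\theta),\Psi(\theta+\pi))$. This extension is therefore continuous and subharmonic, the isolated points $\pi/2+\pi\mathbb Z$ being removable.

Choose points $t_j\in\operatorname{supp}\mu_\tau$ with $n^{-1}\sum_j\delta_{t_j}\to\mu_\tau$, and set
$$V(\theta)=\prod_j\mathcal E(\cos\theta/t_j).$$
Then $n^{-1}\log|V|\to\Psi$ locally uniformly where $\cos\theta\notin\operatorname{supp}\mu_\tau$. By (T1), $V\preceq\Psi$ on all compact sets. With $\lambda=\frac12\int t^{-2}d\mu_\tau$, we also have
$$\log V(\pm\tfrac\pi2+\zeta)=-n\zeta^2\big(\lambda+o(1)+O(\zeta)\big),\qquad |V(\pm\tfrac\pi2+iv)|\ge(\cosh v)^{n/2}, \tag{4}$$
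for small $\zeta$ and real $v$.

Put $B_\pm(v)=(1-c(\frac\pi2+iv))/G(\pm\frac\pi2+iv)$ and define
$$X(\theta)=\frac{V(\theta)}{4\pi}\sum_\pm\int_{-Y-2}^{Y+2}\frac{\pm B_\pm(v)\,dv}{V(\pm\frac\pi2+iv)\,\sin\frac12(\pm\frac\pi2+iv-\theta)}. \tag{5}$$
By the Plemelj formula, $X$ has the jumps required in (3). Moving the contours slightly continues each piece across its edges. Since $\Psi\ge0$ on those edges, the resulting real functions satisfy $g\preceq k$ and $u\preceq\alpha$ on $R_{Y+1}$.

Away from the edges, (4) and dominated convergence give
$$X(\theta)=\frac{V(\theta)}{4\sqrt{\pi\lambda n}}\left(\frac{B_+(0)}{\sin(\frac\pi4-\frac\theta2)}+\frac{B_-(0)}{\sin(\frac\pi4+\frac\theta2)}+o(1)\right). \tag{6}$$
The limit of the bracket is positive on $(-\pi/2,\pi/2)$ and has only isolated zeros.

Use (T4) to approximate $\beta_0$ on $\mathcal N\cup(\mathcal N-\pi)$ by a real polynomial $\beta$ whose degree is a small multiple of $n$. The error is exponentially small. If the multiple is small enough, then $|\beta g|e^{-n\alpha}$ is exponentially small on $R^\circ$. Finally, set
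$$h=u+\beta g,\qquad e_n=e^{-2\gamma'n},\qquad p=(1-e_n)(1-g+ih).$$
On $R_{Y+1}$ we have $h\preceq\max(k,\alpha)$ and $p-1\preceq\varrho/2$.

**Step 3: Unitary completion.** Consider
$$r=1-pp^*=2e_n-e_n^2+(1-e_n)^2(2g-g^2-h^2).$$
We claim that $r$ is positive on $[-\pi/2,\pi/2]$ for large $n$. We also claim that $n^{-1}\log|r|\to\varrho$ uniformly on this interval and almost everywhere in $R_{Y+1}$.

On the real interval, $\varrho=\max(k,-2\gamma')$. On compact subsets of its interior, $(g^2+h^2)e^{-nk}$ is exponentially small. Near $[-a,a]$ the term $2e_n$ dominates. On the rest of such a compact set $V>0$, and (6) gives $g=e^{n(k+o(1))}$.

It remains to treat real sequences $\theta=\pm(\frac\pi2-t_n)$ with $0\le t_n\to0$. After passing to a subsequence, there are two cases.

*Case 1: $t_n\sqrt n\to\infty$.* Dominated convergence in (5) gives
$$g\sim \frac{CV(\theta)}{t_n\sqrt n}\quad(C>0),\qquad u=O\!\left(\frac{V(\theta+\pi)}{t_n\sqrt n}\right).$$
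By (4), both values of $V$ are $\exp(-(\lambda+o(1))nt_n^2)$. Thus $g^2+h^2=o(g)$ and $g=e^{o(n)}$.

*Case 2: $t_n\sqrt n\to t<\infty$.* Indent the contour by a semicircle of radius $n^{-1/2}$ away from the evaluation point, and rescale. We use
$$\frac{e^{-\lambda t^2}}{2\pi}\int\frac{e^{-\lambda v^2}}{t+iv}\,dv=\tfrac12\operatorname{erfc}(\sqrt\lambda\,t)=:\chi\in(0,\tfrac12].$$
With $c,s$ evaluated at $\pi/2$, this yields
$$g\to(1-c)\chi,\qquad u\to\pm(1-c)\chi/s,\qquad h\to\pm s\chi .$$
Hence $r\to2(1-c)\chi(1-\chi)>0$.

This proves the claims on the real interval. In each open half of the rectangle, the functions $k,2k,2\alpha,-2\gamma'$ are harmonic. Their real boundary values show that no two coincide identically, so they are distinct almost everywhere. By (6), at almost every point,
$$|g|=e^{n(k+o(1))},\qquad |u|=e^{n(\alpha+o(1))}.$$
At such points of $R^\circ$ we have $h\sim u$. Outside $R^\circ$ we have
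$$g^2+h^2=(1+\beta^2)g^2+2\beta gu+u^2,$$
and $1+\beta^2$ has a nonzero limit. In both regions a single term dominates $r$, and its exponent is $\varrho$. The claims follow, and (T1) gives convergence in $L^1_{\rm loc}$.

If $\beta$ were equal to $\beta_0$, we would have $p=(c+is)p^-$ and hence $r=r^-$. Therefore $r-r^-\preceq\varrho-2\eta_0$ on $\ell_{Y+1}$ for some $\eta_0>0$. Lemma 7 gives a real periodic $\tilde r$ with $\tilde r-r\preceq\varrho-\eta_0$. This function inherits the positivity and the convergence just proved.

Factor $\tilde r=QQ^*$ by Lemma 8, so that (2) holds. Let $E_0$ be the quaternionic matrix with first row $(p,e^{i\varphi}Q)$. Then $E_0-1\preceq\varrho/2$ on $R_Y$.

Decrease $\eta_0$ so that $\tilde M-\Lambda\preceq-\eta_0$ on $\ell_Y$ and $\beta-\beta_0\preceq-\eta_0$ on both edges. Then $E=E_0$ satisfies
$$\mathcal J(E)\preceq k-t\ \text{ on }\ell_Y,\qquad \det E-1\preceq\varrho-t\ \text{ on }R_Y \tag{7}$$
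with $t=\eta_0$.

**Step 4: Improving the defects.** Let $\mathcal X_t$ be the set of quaternionic matrices with first row $(-\dot g+i\dot h,\ \dot q)$, where $\dot g,\dot h$ are real and
$$\dot g\preceq k-t,\qquad \dot h,\dot q\preceq\varrho/2-t\qquad\text{on }R_Y.$$
Suppose $E-1\preceq\varrho/2$ and $t\ge0$. Adding an element of $\mathcal X_t$ to $E$ changes its determinant by a term $\preceq\varrho-t$. This follows from $\det E=(1-g)^2+h^2+qq^*$ and $k\le\min(\varrho,\varrho/2)$.

Now assume that $E\in E_0+\mathcal X_{\eta_0/2}$ satisfies (7) for some $t\ge\eta_0$. We construct another matrix in this set that satisfies (7) with $t+\eta_0/4$. Put $\eta=\eta_0/8$.

*Correcting the jump.* In the variables of Step 1, the equation $\dot E-\Lambda\dot E^-=-\mathcal J(E)$ has the left sides of (3), with right sides $\preceq k-t$. Solve the first two equations by applying Lemma 7 once at each edge, with period $2\pi$ and weight $\Psi-t$. Solve the third with period $\pi$ and weight $\varrho/2-t$, noting that $\varrho/2=k$ on $\ell_Y$.

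Put $\dot h=\dot u+\beta\dot g$. Then $\dot E\in\mathcal X_{t-\eta}$. The remaining jump of $E_1=E+\dot E$ comes only from $\tilde M-\Lambda$ and $\beta-\beta_0$. Hence
$$\mathcal J(E_1)\preceq k-t+\eta-\eta_0,\qquad\det E_1-1\preceq\varrho-t+\eta .$$

*Correcting the determinant.* Since $\det\tilde M=1$, the jump of $\det E_1$ is $\preceq\varrho-t+\eta-\eta_0$. Lemma 7 gives a real periodic $d\preceq\varrho-t+\eta$ with
$$\det E_1-1-d\preceq\varrho-t+2\eta-\eta_0 .$$

Put $\Sigma=|Q|^2+|Q^*|^2$. On an annulus slightly larger than $|y|\le Y$, use the Cauchy transform to solve
$$\bar\partial v=d\,\overline{\big(Q\,(Q^*)'-Q^*Q'\big)}\,\Sigma^{-2}.$$
By (2), $|v|\le e^{n(-t+3\eta/2)}$ if the enlargement is small enough. Direct differentiation shows that
$$f_1=d\,\overline Q/\Sigma+vQ^*,\qquad f_2=d\,\overline{Q^*}/\Sigma-vQ$$
are holomorphic, and they satisfy $Qf_1+Q^*f_2=d$. Thus $\dot Q=-(f_2+f_1^*)/2$ is periodic and obeys
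$$Q^*\dot Q+Q\dot Q^*=-d,\qquad\dot Q\preceq\varrho/2-t+2\eta .$$

Let $E_2$ be the quaternionic matrix obtained by adding $e^{i\varphi}\dot Q$ to the upper right entry of $E_1$. Then $E_2\in E_0+\mathcal X_{\eta_0/2}$. The added matrix satisfies the model equation exactly, so $\mathcal J(E_2)\preceq k-t+2\eta-\eta_0$.

The upper right entry of $E_1$ is $e^{i\varphi}(Q+Q_1)$ with $Q_1\preceq\varrho/2-\eta_0/2$. Therefore
$$\det E_2-1=(\det E_1-1-d)+Q_1\dot Q^*+Q_1^*\dot Q+\dot Q\dot Q^*\preceq\varrho-t-\eta_0/4 .$$
This completes the improvement. A number of repetitions independent of $n$ gives (7) for any prescribed $t$, while $E-1\preceq\varrho/2$ continues to hold.

**Step 5: Truncation.** Put $A_0=F\Xi E\Xi^{-1}$. Since $F$ and $\Xi$ are unitary on $\mathbb R$,
$$\|A_0-F\|=\|E-1\|\le e^{-\gamma'n+o(n)}\quad\text{on }[-a,a].$$
Also $A_0\preceq Y+C_0+2$ on $R_Y$.

Take $t$ in (7) so large that $\det A_0-1\preceq-2Y$ on $R_Y$ and
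$$A_0-A_0^-=F\Xi\,\mathcal J(E)\,\Xi^{-1}\preceq-2Y\quad\text{on }\ell_Y.$$
Apply Lemma 7 with a constant weight to the four real components. This gives a periodic quaternionic $A_1$ with $A_1-A_0\preceq-Y$.

Let $N$ be the least even integer with $N\ge(1+\delta)n$, and let $A$ be the Fourier truncation of $A_1$ at degree $N$. Cauchy's estimates on $|y|=Y$ give
$$\|A-A_1\|\le e^{-n(\delta Y-C_0-4)}\quad\text{on }\mathbb R .$$
Choose $Y$ at the outset so that $\delta Y\ge16H+C_0+5$. Since $N\le2n$, we obtain $|\det A-1|\le e^{-8HN}$ on $\mathbb R$ for large $n$.

Lemma 10 now supplies a circuit of depth at most $(1+\delta)N$ within $e^{-\delta HN/2}\le e^{-\gamma'n}$ of $A$. This is the required approximant. ∎

### 3. Proof of Corollary 2

The $m$ coordinate gates in a layer commute. Order them increasingly in odd layers and decreasingly in even layers. Adjacent layers then meet in the same coordinate, so $F$ is a product of $B=L(m-1)+1$ one-variable tunable circuits. Apply Theorem 1 to each factor with error $\varepsilon/B$. The errors of unitary factors add. ∎

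## Appendix C: Proofs for lower bounds

Here $a=\pi/4$. We use the identity $\|U-F\|^2=2-\operatorname{tr}(F^{-1}U)$ for $U,F\in SU(2)$.

### 1. Proof of Theorem 3

The upper bound for one gate is Theorem 1. Suppose the lower bound fails. Then there are $\gamma'>\gamma(a)$ and an unbounded sequence of $n$ with circuits $U$ of depth $D\le n$ such that
$$\|U-e^{i\omega\theta\sigma_z}\|\le e^{-\gamma'n}\quad\text{on }[-a,a],$$
where $\omega\notin\mathbb Z$. We may assume that the parity of $D$ is constant.

Put $p_0=U_{11}e^{-i\omega\theta}$, and define
$$p(\theta)=\tfrac12\big(p_0(\theta)+p_0^*(-\theta)\big),\qquad g=1-\tfrac12(p+p^*).$$
The function $g$ is real and even, and $0\le g\le e^{-2\gamma'n}$ on $[-a,a]$. On $\mathbb R$ we have $|p|\le1$, and hence $|p-1|^2\le2g$.

Also $p(\theta+\pi)=e^{i\vartheta}p(\theta)$ with $\vartheta=\pi(D-\omega)$. It follows that
$$|g(\theta+\pi)-(1-\cos\vartheta)|\le\sqrt{2g(\theta)}\qquad(\theta\in\mathbb R), \tag{8}$$
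$$g'(\theta+\pi)+g'(\theta-\pi)=2\cos\vartheta\;g'(\theta)\qquad(\theta\in\mathbb C). \tag{9}$$
In particular,
$$\int_0^\pi g'\to1-\cos\vartheta>0. \tag{10}$$

By (T1) and (10), a subsequence of $n^{-1}\log|g'|$ converges in $L^1_{\rm loc}$ to an even subharmonic function $\Phi$. Since $g$ is bounded by $2$ on $\mathbb R$ and has exponential type at most $n+|\omega|$, we have $\Phi\le|y|$. By (T3), $\Phi\le-2\gamma'$ on $[-a,a]$.

For $0<t\le\pi/2$ let $K(t)=\max(-2\gamma',\max_{[0,t]}\Phi)$. Integrating $g'$ and using (T1) gives $g\le e^{n(K(t)+o(1))}$ on $[-t,t]$. Then (8) and (T3) imply
$$\Phi\le K(t)/2\quad\text{on }[\pi-t,\pi+t]. \tag{11}$$
Equation (9) implies
$$\Phi(\theta+\pi)\le\max\big(\Phi(\theta),\Phi(\theta-\pi)\big). \tag{12}$$
This holds first almost everywhere, and then everywhere because both sides are subharmonic.

Choose $\nu>0$ so small that
$$\Psi(\theta)=(1+\nu)\,\psi_\nu(\cos\theta)$$
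exceeds $-2\gamma'$ on $[-a,a]$. Since $\Phi-\Psi\to-\infty$ as $|y|\to\infty$, this difference attains a maximum $\mathsf m$ on the strip $|\operatorname{Re}\theta|\le\pi$. We show that $\mathsf m\le0$.

For $0\le\operatorname{Re}\theta\le\pi/2$, Lemma 5(c) gives $\Psi(\theta)\le\Psi(\theta+\pi)=\Psi(\theta-\pi)$. By (12) and evenness, the bound $\Phi-\Psi\le\mathsf m$ therefore extends to $|\operatorname{Re}\theta|\le3\pi/2$.

Suppose $\mathsf m>0$. Since $\Psi$ is nondecreasing on $[0,\pi/2]$, we have $K(t)\le\Psi(t)+\mathsf m$. Then (11) and Lemma 5(b) give
$$\Phi(\pi\pm t)\le\Psi(\pi\pm t)+\mathsf m/2\qquad(0\le t\le\pi/2).$$
For $t=0$, this uses (11) with $t=a$.

Thus the maximum is not attained on $[-a,a]\cup\pm[\pi/2,3\pi/2]$. The complement of this set in $|\operatorname{Re}\theta|<3\pi/2$ is connected, and $\Phi-\Psi$ is subharmonic on it. The maximum principle makes $\Phi-\Psi$ constant there, which contradicts its behavior at infinity. So $\mathsf m\le0$.

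It follows that $\Phi<0$ on $[0,\pi]\setminus\{\pi/2\}$. By Lemma 5(d), $\Phi$ is also negative on a small circle about $\pi/2$. The submean inequality gives $\Phi(\pi/2)<0$. Now (T1) shows that $g'$ is exponentially small on $[0,\pi]$, contradicting (10).

For several variables, freeze all coordinates except $x_l$. If $w_l\notin\frac\pi2\mathbb Z$, the one-variable bound forces at least $(\kappa-o(1))\log(1/\varepsilon)$ uploads of $x_l$. Summing over these $r$ coordinates gives the lower bound. For the upper bound, apply Theorem 1 to these coordinates and implement the others exactly. ∎

### 2. Proof of Theorem 4

The entries of $F$ are exponential polynomials. If $F(\theta+\pi)\equiv\pm F(\theta)$, all their frequencies are integers of one parity. Section II B then shows that $F$ is a fixed upload circuit.

For $d>a$ let
$$\Gamma(d)=\int_a^d\sqrt{\frac{d^2-t^2}{t^2-a^2}}\,dt,$$
so that $\kappa_0=2/\Gamma(\pi/2)$. Suppose the lower bound fails. Then for some $d>\pi/2$ and an unbounded sequence of $n$, there are circuits $U$ of depth at most $n$ such that
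$$f=2-\operatorname{tr}(F^{-1}U)\le e^{-n\Gamma(d)}\quad\text{on }[-a,a].$$
The function $f$ has exponential type at most $n+C_F$ and satisfies $0\le f\le4$ on $\mathbb R$.

In the upper half-plane consider the harmonic function
$$\phi(\theta)=\operatorname{Im}\int_d^\theta\sqrt{\frac{t^2-d^2}{t^2-a^2}}\,dt=y+O(1).$$
Its real boundary values equal $-\Gamma(d)$ on $[-a,a]$, are negative on $(-d,d)$, and vanish elsewhere. The Phragmén–Lindelöf principle gives
$$\log|f|\le\log4+n\phi+C_F\,y .$$

Hence $U\to F$ pointwise on $(-d,d)$, an interval longer than $\pi$. Pass to a subsequence on which the depth has constant parity. Then $F(\theta+\pi)=\pm F(\theta)$ on an open interval, and therefore identically. ∎
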